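# How fast can smooth gradients converge to Clarke's gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of Clarke's gradient of a Lipschitz function is a Hausdorff limit of graphs of gradients of polynomials. We study the degree needed to reach accuracy $\varepsilon$ for all 1-Lipschitz functions on the cube in $\mathbb R^n$. For $n=1$, degree $C\varepsilon^{-1}\log\varepsilon^{-1}$ suffices by a theorem of Sendov. We prove that for $n\ge2$ the degree is at least $\exp(c\varepsilon^{-n})$, and that for $n=2$ this is sharp up to the value of $c$. For $n\ge12$ the degree, although finite, has no computable upper bound. The lower bounds already hold for $C^\infty$ functions.

**Key words:** Clarke's gradient, Hausdorff approximation, obstacle problem, pseudoisotopy, word problem.

**AMS Subject Classification:** 49J52, 41A25, 57R52, 03D35.

## 0. Introduction.

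Samborski [19] obtains set-valued differentiation as the closure of the classical gradient, in metrics built from the Hausdorff distance between graphs. On the domain of this closure, Clarke's gradient $\partial_Cf$ is thus a limit of classical gradients. Czarnecki and Rifford [8] proved that every Lipschitz function has smooth approximations whose gradients converge to $\partial_Cf$ in the Hausdorff distance $h$ between graphs. A one-sided version also appears in [3]. These results give no rate. We ask how far they can be made quantitative.

In the two complete metrics of [19] there is no uniform rate at all (Remark 1.1). In the metric $h$, which [19, Proposition 4.1] uses to pass to the limit under differentiation, a uniform rate exists by compactness. Let $N_n(\varepsilon)$ be the least degree of polynomials whose gradients approximate $\partial_Cf$ within $\varepsilon$, for all 1-Lipschitz $f$ on the $n$-dimensional cube. Sendov's universal estimate [20], applied to derivatives, gives
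$$N_1(\varepsilon)\le C\varepsilon^{-1}\log\varepsilon^{-1}.$$

Several variables behave differently. We show that, for small $\varepsilon$,
$$N_n(\varepsilon)\ge\exp(c\varepsilon^{-n})\quad(n\ge2),\qquad N_2(\varepsilon)\le\exp(C\varepsilon^{-2})$$
(Theorems 2.1 and 3.1). In the plane, therefore, the worst error at degree $N$ has exact order $(\log N)^{-1/2}$. The example is a function whose gradient runs along a long wavy curve. An approximating gradient has to follow this curve, and it can advance only a bounded number of waves per dyadic scale.

One may require less, namely that the graph of $\nabla P$ lie near the graph of $\partial_Cf$ without having to fill it. In the plane, degree $C\varepsilon^{-5}$ is then enough. For $n\ge12$, however, even this weaker problem has **no computable degree bound** (Theorem 4.1). The reason is that a function can carry arbitrarily small defects that no admissible smoothing removes. They come from a nontrivial loop of pseudoisotopies, and they remember paths in a complex with unsolvable word problem. For $3\le n\le11$ the true growth remains open.

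Mollification does not solve our problem, since it only puts the gradient in the convex hull of the values of $\partial_Cf$ on a ball. The lower bounds for smoothing in optimization, such as [12], count oracle calls as the dimension grows. Ours hold in a fixed dimension, however the approximation is found.

Several methods are borrowed. Section 2 follows the pattern of John's theorem on rotation and strain [11]. For related qualitative results on ranges of gradients, see [5] and [13]. Section 3 uses the penalization of Lewy and Stampacchia [15]. The passage from an unsolvable problem to noncomputable growth follows Nabutovsky [16]. The Appendix uses a variant of Chaperon's discrete action [7] and Kragh's method of separating critical values and pasting along a regular level [14].

## 1. Preliminaries and Notations.

Let $X=(-1,1)^n$. We write $A_\varepsilon$ for the closed $\varepsilon$-neighborhood of a set $A$, $\nabla$ for the classical gradient and $\Delta$ for the Laplacian. For a bounded, possibly set-valued, map $F$ on $X$, $\operatorname{gr}F$ is the closure of its graph. The Hausdorff distance between $\operatorname{gr}F$ and $\operatorname{gr}G$ is $h(F,G)$. In Sections 1–3, positive constants $c,C$ depend only on $n$.

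**DEFINITION 1.1.** $N_n(\varepsilon)$ is the least $N$ such that every 1-Lipschitz $f:X\to\mathbb R$ admits a polynomial $P$ of degree at most $N$ with $h(\partial_Cf,\nabla P)\le\varepsilon$. The number $N_n^+(\varepsilon)\le N_n(\varepsilon)$ is defined in the same way with the weaker requirement $\operatorname{gr}\nabla P\subset(\operatorname{gr}\partial_Cf)_\varepsilon$.

**PROPOSITION 1.1.** *For every 1-Lipschitz $f$ on $X$ and every $\varepsilon>0$ there is $g\in C^\infty(\mathbb R^n)$ with $|f-g|\le\varepsilon$ on $X$ and $h(\partial_Cf,\nabla g)\le\varepsilon$. The number $N_n(\varepsilon)$ is finite.*

*Proof.* Extend $f$ to a Lipschitz function on $\mathbb R^n$. By [8], there are smooth $g_j\to f$ uniformly such that the graphs of $\nabla g_j$ over $\mathbb R^n$ converge to that of $\partial_Cf$ in Hausdorff distance. The graphs of $\partial_Cf$ over $\kappa X$ converge to $\operatorname{gr}\partial_Cf$ as $\kappa\uparrow1$. So we may take $g(x)=g_j(\kappa x)/\kappa$, first with $\kappa$ close to 1 and then with $j$ large.

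We may replace $g$ by a polynomial. Since the set of all graphs $\operatorname{gr}\partial_Cf$ is totally bounded, finitely many polynomials serve for all $f$. $\square$

We shall use one construction three times. Let $\gamma:\mathbb R\to\mathbb R^n$ be smooth, zero on $(-\infty,0]$ and constant on $[\ell,\infty)$. Put
$$V_\gamma(y)=\langle\gamma(s),y\rangle,\qquad s=\log(1/|y|).$$
This function is smooth, vanishes for $|y|\ge1$, and equals $\langle\gamma(\ell),y\rangle$ for $|y|\le e^{-\ell}$. Differentiation gives
$$|\nabla V_\gamma(y)-\gamma(s)|\le|\gamma'(s)|,\qquad |D^2V_\gamma|\le Ce^{\ell}\sup(|\gamma'|+|\gamma''|).\tag{1.1}$$

**REMARK 1.1.** Let $n=1$. The metrics $s\le r$ of [19] dominate, for every $j$, the distance $h$ between least $j$-Lipschitz majorants, and also that between greatest $j$-Lipschitz minorants. Suppose that $\deg P\le N$ and $s(\cos kx,P')\le1/2$. Then $|P'|\le3/2$, so $P'$ is $2N^2$-Lipschitz by Markov's inequality. Its graph is thus $1/2$-close to both $2N^2$-Lipschitz envelopes of $\cos kx$. This is impossible for large $k$, because these envelopes tend uniformly to $1$ and $-1$. So the functions $k^{-1}\sin kx$ admit no uniform rate in $s$ or $r$.

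## 2. Lower bound in $\mathbb R^n$.

**THEOREM 2.1.** *Let $n\ge2$. For every sufficiently small $\varepsilon$ there is a 1-Lipschitz $f\in C_c^\infty(X)$ such that every $g\in C^2(\overline X)$ with $h(\nabla f,\nabla g)\le\varepsilon$ satisfies*
$$\sup|D^2g|\ge\exp(c\varepsilon^{-n}).$$
*Consequently $N_n(\varepsilon)\ge\exp(c\varepsilon^{-n})$.*

*Proof.* Write $\delta_vu(x)=u(x+v)+u(x-v)-2u(x)$ and
$$\Sigma=\{(p,\sin p,0,\dots,0):p\in\mathbb R\}.$$
We first show that gradients confined to $\Sigma$ give a bound on second differences.

**STATEMENT 2.1.** *Let $u$ be continuous on $\mathbb R^n$. Suppose that $\nabla\varphi(x)\in\Sigma$ whenever $\varphi$ is smooth and $u-\varphi$ has a local extremum at $x$. Then $|\delta_vu(x)|\le34|v|$ for all $x,v$.*

*Proof.* We use a standard fact about viscosity inequalities [2, §II.5]. If $\langle\nabla\varphi,e\rangle\le a$ at all local maxima of all functions $u-\varphi$, then $u(x+te)\le u(x)+at$ for $t\ge0$. The same holds with minima. Hence our $u$ depends only on $(x_1,x_2)$ and is 1-Lipschitz in $x_2$.

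The hypothesis is invariant under translations and under $u\mapsto u(r\,\cdot)/r$. It therefore suffices to prove $|\delta_{e_1}u(0)|\le32$.

Suppose that $\delta_{e_1}u(0)<-32$, and put $p_0=(u(1,0)-u(-1,0))/2$. For $|p-p_0|\le2\pi$ and $|t|\le4$, the maximum
$$m_p(t)=\max_{|x_1|\le1}\,(u(x_1,t)-px_1)$$
is attained only in the interior, because $16>2\pi+8$. A local maximum of $m_p-\varphi$ at $t\in(-4,4)$ thus gives a local maximum of $u-px_1-\varphi(x_2)$, and so $\varphi'(t)=\sin p$. By the same standard fact,
$$m_p(t)=m_p(0)+t\sin p.$$
Choose $p,p'$ in our interval with $\sin p=1$, $\sin p'=-1$ and $|p-p'|=\pi$. Then $m_p-m_{p'}$ increases by 8 on $[0,4]$. But $|m_p-m_{p'}|\le\pi$ by definition, a contradiction. If $\delta_{e_1}u(0)>32$, use minima instead. $\square$

Let $g_r$ be the mollification of $g$ at radius $r$ with a fixed even kernel. If $|\delta_vg(x)|\le A|v|$ for all $x$ and all $|v|\le r$, then
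$$|g-g_r|\le Ar,\qquad|D^2g_r|\le CA/r.\tag{2.1}$$
The second bound holds because the second derivatives of the kernel are even and have mean zero.

**STATEMENT 2.2.** *There is $\eta=\eta(n)\in(0,1)$ with the following property. Let $T\subset\mathbb R^n$ be a set whose intersection with each ball of radius $1/\eta$ lies within $\eta$ of some isometric image of $\Sigma$. If $g\in C_c^2(\mathbb R^n)$ and $\nabla g(\mathbb R^n)\subset T$, then $|\delta_vg(x)|\le35|v|$ for all $x,v$.*

*Proof.* Suppose that $(g^i,T^i)$ is a counterexample for $\eta=1/i$. Since $D^2g^i$ is bounded, the lengths of the vectors $v$ violating the conclusion have a positive infimum. Choose a violating pair $(x,v)$ with $|v|$ less than twice this infimum. Translate and rescale so that $x=0$ and $|v|=1$. The identity
$$\delta_{2z}g(x)=\delta_zg(x+z)+2\delta_zg(x)+\delta_zg(x-z)$$
then gives $|\delta_zg^i|\le70|z|$ for all $|z|\le1$.

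By (2.1) and interpolation, $|\nabla g^i_r-\nabla g^i_{r/2}|\le C$ for $r\le1$. Subtract from $g^i$ the affine Taylor polynomial of $g^i_1$ at 0, and call its slope $q_i$. These estimates make the resulting functions locally bounded and equicontinuous. A subsequence converges locally uniformly to a function $u$, and $|\delta_vu(0)|\ge35$ for some unit vector $v$.

Let $\Sigma^i$ be an isometric image of $\Sigma$ whose $1/i$-neighborhood contains $(T^i-q_i)\cap B(0,i)$. Suppose that $u-\varphi$ has a local extremum at $x$. Making the extremum strict shows that $\nabla\varphi(x)$ is a limit of points of $T^i-q_i$, hence of points of $\Sigma^i$.

Such extrema exist, so the $\Sigma^i$ meet a fixed ball. By periodicity, a subsequence converges to an isometric image of $\Sigma$. After an orthogonal change of variables and subtraction of a linear function, $u$ contradicts Statement 2.1. $\square$

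We now construct $f$. Take a self-avoiding lattice path that starts at 0 and visits all points of $\{0,\dots,k\}^n$. Round all its corners in the same way and dilate it by a factor $\Lambda\ge1$. This gives a smooth unit-speed curve $\Gamma:[0,\ell]\to[0,\Lambda k]^n$ with
$$\ell\ge ck^n,\qquad|\Gamma''|\le C/\Lambda,\qquad|\Gamma(s)-\Gamma(s')|\ge c\min(|s-s'|,\Lambda).\tag{2.2}$$
Let $\nu$ be a parallel unit normal field, so that $|\nu'|\le C/\Lambda$. Put
$$\beta(s)=\Gamma(s)+\nu(s)\sin s,\qquad T=(\beta([0,\ell]))_{\eta/2}.$$

For large $\Lambda$, the parameters $s$ that contribute to the part of $T$ in a ball of radius $1/\eta$ lie in an interval of length $C/\eta$. If $s_0$ is in this interval, then on it $\beta(s)$ differs by at most $C/(\eta^2\Lambda)$ from
$$\Gamma(s_0)+(s-s_0)\Gamma'(s_0)+\nu(s_0)\sin s.$$
So $T$ satisfies the hypothesis of Statement 2.2 once $\Lambda\ge\Lambda(n)$.

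Let $\gamma$ be a smooth reparametrization of $\beta$ with $|\gamma'|\le\eta/4$, as in Section 1. Put
$$L=\sqrt n\,\Lambda k+2,\qquad f(x)=V_\gamma(2x)/(2L).$$
By (1.1), $f$ is 1-Lipschitz and $L\nabla f$ stays within $\eta/4$ of the curve $\beta$. Also $L\nabla f(0)=\beta(\ell)$, and $f$ vanishes for $|x|\ge1/2$.

Suppose that $h(\nabla f,\nabla g)\le\varepsilon<1/6$. Then $|\nabla g|\le\varepsilon$ on the connected shell $2/3\le|x|\le5/6$. After subtracting a constant, $|g|\le C\varepsilon$ there. Cut off $Lg$ in this shell to obtain $G\in C^2_c(\mathbb R^n)$. We have $G=Lg$ on $B(0,2/3)$ and $|\nabla G|\le C_1L\varepsilon$ elsewhere, with $C_1\ge1$.

Take the largest $k$ for which $C_1L\varepsilon\le\eta/4$. Then $\nabla G(\mathbb R^n)\subset T$. Moreover, there is a point $x_*$ with $|x_*|\le\varepsilon$ and $|\nabla G(x_*)-\beta(\ell)|\le1$.

Put $r_j=2^{1-j}$ and $q_j=\nabla G_{r_j}(x_*)$ for $j\ge0$. Statement 2.2 and (2.1) give
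$$|G(x)-G(x_*)-\langle q_j,x-x_*\rangle|\le C_2r_j\qquad(|x-x_*|\le r_j),$$
where $C_2$ does not depend on $\Lambda$. Hence $|q_{j+1}-q_j|\le3C_2$. Also $|q_0|\le C_2$, since $G$ vanishes on the sphere $|x-x_*|=2$.

The function $G(x)-\langle q_j,x\rangle-2C_2|x-x_*|^2/r_j$ has an interior maximum in $B(x_*,r_j)$. At that point $|\nabla G-q_j|\le4C_2$. So there are parameters $s_j$ with
$$|q_j-\Gamma(s_j)|\le4C_2+2.$$

Fix $\Lambda=\Lambda(n)$ large also compared with $C_2$. Then $k\ge c/\varepsilon$, and (2.2) yields $s_0\le C$ and $|s_{j+1}-s_j|\le C$. As soon as $r_j\sup|D^2G|\le1$, we have $|q_j-\nabla G(x_*)|\le1$, and therefore $s_j\ge\ell-C$. This requires $j\ge c\ell-C$. Thus, for small $\varepsilon$,
$$\sup|D^2G|\ge\exp(c\varepsilon^{-n}).$$
Since $\sup|D^2G|\le C\varepsilon^{-1}(1+\sup|D^2g|)$, the first assertion follows.

If $g$ is a polynomial of degree $N$, Markov's inequality gives $\sup|D^2g|\le CN^2\sup|\nabla g|\le CN^2$. This proves the second assertion. $\square$

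## 3. Upper bound in $\mathbb R^2$.

**THEOREM 3.1.** *Let $n=2$, let $f$ be 1-Lipschitz on $X$, and let $\varepsilon$ be sufficiently small.*

*i) There is a polynomial $P$ of degree at most $C\varepsilon^{-5}$ with $|f-P|\le\varepsilon$ on $X$ and $\operatorname{gr}\nabla P\subset(\operatorname{gr}\partial_Cf)_\varepsilon$.*

*ii) There is a polynomial $P$ of degree at most $\exp(C\varepsilon^{-2})$ with $|f-P|\le\varepsilon$ on $X$ and $h(\partial_Cf,\nabla P)\le\varepsilon$.*

*Together with Theorem 2.1, this gives $c\varepsilon^{-2}\le\log N_2(\varepsilon)\le C\varepsilon^{-2}$.*

*Proof.* We need a regularization that does not take convex hulls of gradients. In the plane, a membrane between two obstacles provides one.

**STATEMENT 3.1.** *Let $0<\varepsilon<1$ and $B_j=B(a,j\varepsilon)\subset\mathbb R^2$. Let $f$ be $C^1$ near $\overline B_4$, with bounded distributional Laplacian and $|\nabla f|\le3$. There is a $C^1$ function $u$, equal to $f$ outside $B_2$, such that*
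$$|u-f|\le\varepsilon^2,\qquad\nabla u(B_3)\subset K:=(\nabla f(\overline B_4))_{2\varepsilon},$$
$$|\Delta u|\le k:=C\varepsilon^{-2}+\mathbf 1_{\mathbb R^2\setminus B_1}|\Delta f|.$$

*Proof.* For $x\in\overline B_3$ put
$$f^+(x)=\max_{y\in\overline B_4}\big(f(y)-5\varepsilon^{-2}|y-x|^2\big),\qquad f^-=-(-f)^+.$$
Then $0\le f^+-f\le\varepsilon^2/2$ and $\Delta f^+\ge-20\varepsilon^{-2}$. Every maximizer satisfies $|y-x|<\varepsilon$, so $\nabla f(y)=10\varepsilon^{-2}(y-x)$. A $C^1$ function touching $f^+$ from above at $x\in B_3$ therefore has gradient $\nabla f(y)$ there.

Take a smooth $\chi$ with values in $[0,1]$, equal to 1 on $B_1$ and to 0 outside $B_2$, with $|\nabla\chi|\le2/\varepsilon$ and $|\Delta\chi|\le C\varepsilon^{-2}$. Define
$$\psi_-=\max\big(f-\varepsilon^2\chi,\ f^+-\varepsilon^2/2\big),\qquad\psi_+=\min\big(f+\varepsilon^2\chi,\ f^-+\varepsilon^2/2\big).$$
We have $f-\varepsilon^2\le\psi_-\le f\le\psi_+\le f+\varepsilon^2$, and $\psi_\pm=f$ outside $B_2$. Where $\chi>1/2$, each obstacle equals its second entry. Since a maximum of subsolutions is a subsolution, $\Delta\psi_-\ge-k$ and $\Delta\psi_+\le k$ in $B_3$.

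Let $\theta(t)=\min(\max(t,0),1)$. Solve
$$\Delta u_j=k\,\big[\theta(j(u_j-\psi_+))-\theta(j(\psi_--u_j))\big]\ \text{ in }B_3,\qquad u_j=f\ \text{ on }\partial B_3,$$
by minimizing the associated convex energy. Then $|\Delta u_j|\le k$, so a subsequence converges in $C^1$ to a function $u$ with $|\Delta u|\le k$.

On the set $\{u_j>\psi_++1/j\}$ the function $u_j-\psi_+$ is subharmonic. By the maximum principle this set is empty. The lower obstacle is treated likewise. Hence $\psi_-\le u\le\psi_+$, and $u$ is harmonic where both inequalities are strict.

At a point of contact, $u$ touches one of the four entries defining $\psi_\pm$, so $\nabla u\in K$ there. Thus $u$ is harmonic on the open set
$$U=\{x\in B_3:\nabla u(x)\notin K\}\subset B_2.$$
Suppose that $U\ne\emptyset$. On each component of $U$ the map $\nabla u$ is antiholomorphic. It is not constant there, since its boundary values lie in $K$. So $\nabla u$ attains a regular value $p\notin K$, and its Jacobian is negative at every preimage of $p$. It follows that $\deg(\nabla u,B_3,p)<0$. But $\nabla u=\nabla f$ on $\partial B_3$, and $\nabla f$ omits $p$, so this degree is zero. Hence $U=\emptyset$. $\square$

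i) It suffices to obtain errors $C\varepsilon$. Normalize $f(0)=0$. By Proposition 1.1 and a dilation, we may replace $f$ by a smooth function with $|\nabla f|\le2$ on $X'=(1+10\varepsilon)\overline X$. We replace the target graph by the graph $\mathcal G$ of its gradient over $X'$.

The discs $B(a,\varepsilon)$ with $a\in\varepsilon\mathbb Z^2\cap(1+3\varepsilon)\overline X$ cover $(1+2\varepsilon)\overline X$. Divide their centers into 100 classes modulo $10\varepsilon\mathbb Z^2$. Within one class the discs $\overline B(a,4\varepsilon)$ are disjoint, so Statement 3.1 applies to all of them at once. Treat the classes in succession. For small $\varepsilon$, the gradient stays bounded by 3.

The final function $u$ satisfies $|u-f|\le100\varepsilon^2$, and the graph of $\nabla u$ over $X'$ lies in $\mathcal G_{C\varepsilon}$. At each point of $(1+2\varepsilon)\overline X$, one round reduces the bound on the Laplacian to $C\varepsilon^{-2}$, and each later round adds at most $C\varepsilon^{-2}$. Interior elliptic estimates on discs of radius $\varepsilon$ now give
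$$|\nabla u(x)-\nabla u(x')|\le C\varepsilon^{-3/2}|x-x'|^{1/2}\qquad(x,x'\in\overline X).\tag{3.1}$$

By Jackson's theorem [1], a function on $\overline X$ whose gradient is $\frac12$-Hölder with constant $M$ is within $CMN^{-1/2}$, in $C^1$, of a polynomial of degree $N$. Taking $N=C\varepsilon^{-5}$ proves i).

ii) We add to $u$ the slopes that it misses. Choose an $\varepsilon$-net $(x_i,p_i)$ in $\mathcal G$ with at most $C\varepsilon^{-4}$ points. Choose disjoint discs $B(y_i,\rho)\subset X$ with $\rho=\varepsilon^5$ and $|y_i-x_i|\le C\varepsilon$. By (3.1), $\nabla u$ varies by at most $C\varepsilon$ on each of them.

For a suitable $C$, the connected set
$$K_i=\nabla f\big(X'\cap\overline B(x_i,C\varepsilon)\big)$$
contains $p_i$ and a point within $C\varepsilon$ of $\nabla u(y_i)$. It meets at most $C\varepsilon^{-2}$ squares of a grid of mesh $\varepsilon$. So $\nabla u(y_i)$ can be joined to $p_i$ inside $(K_i)_{C\varepsilon}$ by a polygonal path with at most $C\varepsilon^{-2}$ edges, each of length at most $C\varepsilon$.

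Traverse each edge in unit time, using a fixed smooth parametrization that is flat at both ends. Write the path as $\nabla u(y_i)+\gamma_i$. Then $|\gamma_i'|+|\gamma_i''|\le C\varepsilon$. Put
$$g(x)=u(x)+\sum_i\rho\,V_{\gamma_i}\big((x-y_i)/\rho\big).$$
By (1.1), $\operatorname{gr}\nabla g\subset\mathcal G_{C\varepsilon}$. Since $\nabla g(y_i)=p_i$, also $\mathcal G\subset(\operatorname{gr}\nabla g)_{C\varepsilon}$. Finally, $|g-u|\le C\rho$, and the Hölder constant of $\nabla g$ is at most $\exp(C\varepsilon^{-2})$. Jackson's theorem completes the proof. $\square$

## 4. No computable bound in $\mathbb R^{12}$.

**THEOREM 4.1.** *Let $n\ge12$. There is no computable function $\phi:\mathbb N\to\mathbb N$ such that $N_n^+(1/j)\le\phi(j)$ for all $j$. The same therefore holds for $N_n$. This remains true if only $C^\infty$ functions are admitted in Definition 1.1.*

*Proof.* It suffices to treat $n=12$: for larger $n$, add dummy variables to the function and restrict the polynomial to a slice. By a dilation we may work on $(-3,3)^{12}$. We show that a computable bound would solve an unsolvable word problem.

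A *family* will mean a smooth family of functions with a common compact support. Take the family $(F_b)_{b\in S^1}$ on $\mathbb R^{10}$, the integer $\lambda_1$ and the segment $\sigma$ from Theorem A1 in the Appendix. The ball $B=\overline B(0,\lambda_1)$ contains $\sigma$ and all values of $\nabla F_b$.

By the Novikov–Boone theorem [18], some finite connected simplicial 2-complex has a fundamental group with unsolvable word problem. Embed it linearly in the half-space $\{p_1\ge\lambda_1+2\}\subset\mathbb R^{10}$, with rational vertices, one of which is $(\lambda_1+2)e_1$. Join that vertex to 0 by a segment, and call the result $K$.

The set $K\cup B$ is a neighborhood retract, and it retracts onto $K$. Choose a connected open neighborhood $\Omega$ of it that retracts onto $K$. Then $\pi_1(K)\to\pi_1(\Omega)$ is injective. Let $\Omega'$ be $\Omega$ without the two ends of $\sigma$, and put
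$$Y=K\cup\{\nabla F_b(y):b\in S^1,\ y\in\mathbb R^{10}\}.$$
This is a compact subset of $\Omega'$. Fix a rational $\eta>0$ such that $Y_{100\eta}\subset\Omega'$ and $K_\eta\cap\sigma=\emptyset$. Constants below depend only on these fixed data.

Fix edge loops at 0 that generate $\pi_1(K)$. A word $w$ in these generators gives a loop $\gamma_w$ in $K$. Traverse each edge with a fixed computable smooth parametrization, flat at its ends, so that $|\gamma_w'|\le\eta$ and $|\gamma_w''|\le C$. Extend $\gamma_w$ by 0 outside its time interval $[0,\ell_w]$, where $\ell_w$ is an integer computed from $w$. Define
$$F_b^w(y)=V_{\gamma_w}(y)+e^{-\ell_w}F_b(e^{\ell_w}y).$$

For a polynomial $P$ on $\mathbb R^2\times\mathbb R^{10}$, put $P_{b,t}=P(x,\cdot)$, where $x=(1+t)(\cos b,\sin b)$. Let $\Theta_w(P)$ be the least number $\Theta$ such that, for all $b$, all $t\in[0,1]$ and all $|y|\le2$,

- $\operatorname{dist}(\nabla P_{b,t}(y),Y)\le\Theta$;
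- $|\nabla P_{b,t}(y)|\le\Theta$ if $|y|\ge3/2$;
- $|\nabla P_{b,0}(y)-\nabla F_b(y)|\le\Theta$ and $|\nabla P_{b,1}(y)-\nabla F^w_b(y)|\le\Theta$.

**STATEMENT 4.1.** *If $\Theta_w(P)\le4\eta$ for some $P$, then $w=1$ in $\pi_1(K)$.*

*Proof.* Take a cutoff $\chi$ equal to 1 for $|y|\le3/2$ and to 0 for $|y|\ge2$, with $|\nabla\chi|\le3$. Put
$$g_{b,t}=\chi\cdot\big(P_{b,t}-P_{b,t}(2e_1)\big).$$
Every point of the shell $3/2\le|y|\le2$ is joined to $2e_1$ within the shell by a path of length less than 7. So $|\nabla g_{b,t}|\le88\eta$ there.

Join $F_b$ to $g_{b,0}$, and $g_{b,1}$ to $F_b^w$, by linear interpolation. After reparametrizing $t$, we obtain a family from $F_b$ to $F_b^w$ with all gradients in $Y_{100\eta}\subset\Omega'$.

Lift these gradients to the universal covering of $\Omega$, as in Theorem A1. Let $\widetilde B$ be the lift of $B$ through the base point, and let $\widetilde\sigma\subset\widetilde B$ be the lift of $\sigma$. The lift of $\nabla F_b$ stays in $\widetilde B$.

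For $|y|\ge e^{-\ell_w}$, the gradient of $F_b^w$ lies in $K_\eta$ and so misses $\sigma$. By (1.1), along an inward ray it describes a loop homotopic to $\gamma_w$. On $|y|\le e^{-\ell_w}$ its lift therefore lies in the translate $w\widetilde B$.

Theorem A1 says that this lift meets $\widetilde\sigma$ for some $b$. Hence $w\widetilde B=\widetilde B$. So $w$ is trivial in $\pi_1(\Omega)$, and thus in $\pi_1(K)$. $\square$

**STATEMENT 4.2.** *There are positive rational constants $L,c$ with the following property. If $w=1$, there is a smooth $f_w$ on $\mathbb R^{12}$ with $|\nabla f_w|\le L$ such that*
$$\operatorname{gr}\nabla P\subset(\operatorname{gr}\nabla f_w)_{\varepsilon_w},\qquad\varepsilon_w=ce^{-\ell_w},$$
*implies $\Theta_w(P)\le3\eta$.*

*Proof.* Choose a smooth homotopy $\gamma^\tau$ in $K_\eta$ from the constant loop to $\gamma_w$, with all loops vanishing outside $[0,\ell_w]$. Choose $\alpha_0\ge1$ so large that all loops $\gamma^\tau(\cdot/\alpha_0)$ have speed at most $\eta$. Consider the functions
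$$V_{\gamma^\tau(\cdot/\alpha)}(y)+\delta F_b(y/\delta).$$
Move their parameters in three stages:

1. With $\tau=0$ and $\alpha=\alpha_0$, decrease $\delta$ from 1 to $e^{-\alpha_0\ell_w}$.
2. Increase $\tau$ from 0 to 1.
3. Decrease $\alpha$ to 1, keeping $\delta=e^{-\alpha\ell_w}$.

At every stage the first summand vanishes on the support of the second. We obtain a family $g_{b,s}$, $0\le s\le1$, from $F_b$ to $F_b^w$. It is supported in the closed unit ball, its gradients lie in $Y_{2\eta}$, and $|\partial_bg_{b,s}|\le C$.

We have no bound on $\partial_sg_{b,s}$, but we can make this harmless by shrinking the $y$ variable. Take a smooth $\theta:\mathbb R\to[0,1]$ with $\theta=0$ for $t\le1/3$ and $\theta=1$ for $t\ge2/3$. Take a smooth $\mu:\mathbb R\to(0,1]$ with $|\mu'|\le7$, equal to 1 outside $(1/6,5/6)$ and to a small constant $\mu_0$ on $[1/3,2/3]$. Define
$$f_w(x,y)=\mu(t)\,g_{b,\theta(t)}\big(y/\mu(t)\big),\qquad t=|x|-1.$$
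Multiply this by a fixed cutoff in $x$ that vanishes near 0 and equals 1 for $|x|\ge1/2$. Where the cutoff equals 1,
$$\partial_tf_w=\mu'\big(g-\langle z,\nabla g\rangle\big)+\mu\theta'\partial_sg,\qquad z=y/\mu.$$
The first term is bounded independently of $w$. The second is at most 1 if $\mu_0$ is small enough. The other first derivatives are also bounded independently of $w$, so $|\nabla f_w|\le L$.

For $|x|\ge1/2$ we have $\nabla_yf_w\in Y_{2\eta}$, and $\nabla_yf_w=0$ for $|y|\ge1$. For $|t|\le1/6$ this gradient equals $\nabla F_b$, and for $|t-1|\le1/6$ it equals $\nabla F_b^w$. By (1.1), in these two regions it is $Ce^{\ell_w}$-Lipschitz in $(x,y)$. The assumed inclusion therefore gives
$$\Theta_w(P)\le2\eta+Ce^{\ell_w}\varepsilon_w\le3\eta$$
if $c$ is small. $\square$

Suppose now that a computable bound $\phi$ exists. From $w$ we compute a degree $N$ sufficient for accuracy $\varepsilon_w$ and Lipschitz constant $L$. If $w=1$, Statement 4.2 provides a polynomial of degree at most $N$ with $\Theta_w(P)\le3\eta$, $P(0)=0$, and $|\nabla P|\le L+1$ on the cube.

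The coefficients of such a polynomial are bounded by a computable function of $N$. So we can write down a finite list of rational polynomials which, if $w=1$, contains one with $\Theta_w\le3.5\eta$. If $w\ne1$, every member of the list has $\Theta_w>4\eta$, by Statement 4.1.

The functions $F_b$, $F_b^w$ and their derivatives are computable, so $\Theta_w$ can be evaluated on the list to any accuracy. This decides whether $w=1$, a contradiction. $\square$

## Appendix. Loops of functions without critical points.

Let $\mathcal F_d$ be the space of smooth functions on $\mathbb R^d$ that have no critical points and equal $y_1$ outside a compact set. Loops and homotopies are taken with a common compact set. In any dimension, $\zeta$ denotes a smooth function with values in $[0,1]$, supported in the open unit ball and equal to 1 on the ball of radius $1/2$.

The *stabilization* of a loop $y_1+F_b(y)$ by a nondegenerate quadratic form $Q$ on $\mathbb R^k$ is
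$$y_1+Q(\xi)+\zeta(\xi/\rho)F_b(y),\qquad\rho\text{ large}.$$
Taking $y_1+Q(\xi)$ as the first coordinate makes it a loop in $\mathcal F_{d+k}$. We use three published results.

- $\mathcal F_d$ is weakly homotopy equivalent to the smooth pseudoisotopy space of the disc $D^{d-1}$ (Cerf [6]). Stabilization by $\xi^2$ corresponds to suspension of pseudoisotopies; see [10, Chapter I] and [9].
- Suspension is $j$-connected if $d-1\ge\max(2j+7,3j+4)$ (Igusa [10]).
- The stable pseudoisotopy space of a point has fundamental group $\pi_3\mathrm{Wh}^{\mathrm{Diff}}(*)=\mathbb Z/2$. See [21] for the identification and [4], [17] for the group.

Thus stabilization by $\xi^2$ is surjective on $\pi_1$ for $d\ge10$ and bijective for $d\ge12$. The same holds for $-\xi^2$, by conjugation with the involution $\Phi\mapsto-\Phi(-y_1,y_2,\dots)$.

Choose a loop in $\mathcal F_{10}$ that maps to the nonzero stable class. It remains noncontractible after stabilization by any nondegenerate form with at least two positive squares: diagonalize the form and add those two squares first.

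After a dilation, this loop is $y_1+F_b$ with $F_b$ supported in the open unit ball. A $C^1$-small change does not affect its class. So we may take
$$F_b(y)=e^{-1/(1-|y|^2)}\,A(\cos b,\sin b,y)\quad(|y|<1),\qquad F_b(y)=0\quad(|y|\ge1),$$
where $A$ is a polynomial with rational coefficients. Fix an integer $\lambda_1>1+\sup|\nabla F_b|$, and put
$$\sigma=\{-\lambda e_1:1\le\lambda\le\lambda_1\}.$$
The gradients $\nabla F_b$ omit both ends of $\sigma$.

**THEOREM A1.** *Let $\Omega\subset\mathbb R^{10}$ be a connected open set containing $0$ and $\sigma$. Let $\pi:\widetilde\Omega\to\Omega$ be its universal covering, with a base point over $0$, and let $\widetilde\sigma$ be a lift of $\sigma$. Let $g_{b,t}$, $(b,t)\in S^1\times[0,1]$, be a family with $g_{b,0}=F_b$, whose gradients lie in $\Omega$ and omit both ends of $\sigma$. Denote by $\widetilde\nabla g_{b,t}$ the lift of the gradient that equals the base point near infinity.*

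*If the maps $\widetilde\nabla g_{b,0}$ meet no lift of $\sigma$ other than $\widetilde\sigma$, then $\widetilde\nabla g_{b,1}$ meets $\widetilde\sigma$ for some $b$.*

*Proof.* Assume that no $\widetilde\nabla g_{b,1}$ meets $\widetilde\sigma$. We shall contract a stabilization of $y_1+F_b$. We often omit the indices $b,t$.

i) *Two auxiliary maps.* Give $\widetilde\Omega$ the flat metric. Let $Z$ be the compact union of $\widetilde\sigma$ and the ranges of all $\widetilde\nabla g$. Choose $\kappa>0$ with $(\pi Z)_{4\kappa}\subset\Omega$. For $q\in\widetilde\Omega$ define
$$H(q,y)=\zeta\big((\pi q-\nabla g(y))/\kappa\big)\quad\text{if }\operatorname{dist}(q,\widetilde\nabla g(y))<2\kappa,$$
and $H(q,y)=0$ otherwise. This function is smooth, has bounded derivatives, and is independent of $y$ for $|y|\ge R_0$, for some $R_0$. Its essential property is:

$(*)$ If $\pi q=\nabla g(y)$, then $H$ is constant near $(q,y)$. Its value is 1 if $q=\widetilde\nabla g(y)$, and 0 otherwise.

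Take a smooth compactly supported function $\theta$ on $\widetilde\Omega$ equal to 1 on $Z_{3\kappa}$. For $u\in\mathbb R^{10}$, let $E(\cdot,u)$ be the time-one map of the vector field $\theta(q)\zeta(u/\kappa)u$. Then $E(q,0)=q$, and
$$\pi E(q,u)=\pi q+u\qquad(q\in Z_{2\kappa},\ |u|\le\kappa/2).$$

ii) *Separation of critical values.* Fix $\tau_0>0$ with $\tau_0\sup|\nabla H|<\kappa/2$ and $\tau_0\sup|D^2H|<1$. Fix $a>0$ such that $|\lambda y_1+g(y)|<a$ on the common support, for all $\lambda\in[1,\lambda_1]$. Choose an integer $m$ with $m\tau_0>2a$.

Let $\xi=(u_1,v_1,\dots,u_m,v_m)$, with $u_j,v_j\in\mathbb R^{10}$, and let $Q(\xi)=\sum\langle u_j,v_j\rangle$. Let $q_0\in\widetilde\sigma$ lie over $-\lambda e_1$, and put $q_j=E(q_{j-1},u_j)$. For $0\le\tau\le\tau_0$ define
$$S(y,\xi)=\lambda y_1+Q(\xi)+R(y,\xi),\qquad R=g(y)+\tau\sum_{j=1}^mH(q_j,y+v_j).$$

At a critical point of $S$, differentiation in $v_j$ gives
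$$u_j=-\tau H_y(q_j,y+v_j).\tag{A1}$$
So $|u_j|<\kappa/2$. Moreover, either $q_j\in Z_\kappa$, or $u_j=0$ and $q_j=q_{j-1}$. By induction all $q_j$ lie in $Z_\kappa$. Near the critical point we therefore have $\pi q_j=-\lambda e_1+u_1+\dots+u_j$. The remaining equations become
$$\nabla g(y)=\pi q_m,\qquad v_j=-\tau\sum_{i\ge j}H_q(q_i,y+v_i).$$

By $(*)$, $\nabla H(q_m,y)=0$. Hence $|v_m|\le\tau\sup|D^2H|\,|v_m|$, which forces $v_m=0$. Then (A1) gives $u_m=0$, so $q_{m-1}=q_m$. Repeating the argument downward yields $\xi=0$ and $\nabla g(y)=-\lambda e_1$. The critical value is
$$\lambda y_1+g(y)+m\tau H(q_0,y).$$

Consequently $S$ has no critical points when $\lambda=1$ or $\lambda=\lambda_1$, whatever $\tau$ is. For $\tau=\tau_0$, a critical value exceeds $a$ if $\widetilde\nabla g(y)\in\widetilde\sigma$, and is less than $a$ otherwise. So $a$ is then a regular value for all parameters. All critical values are above $a$ when $t=0$, and all are below $a$ when $t=1$.

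iii) *Behavior at infinity.* The functions $R$ and $\nabla R$ are uniformly bounded, and $\nabla_yR=0$ for $|y|\ge R_0+|\xi|$. Replace $R$ by $\zeta(y/\rho)\zeta(\xi/\rho)R$.

Since $|\nabla Q|=|\xi|$, critical points satisfy $|\xi|\le C$, uniformly in $\rho\ge1$. If also $|y|\ge R_0+C$, the $y$-gradient is $\lambda e_1+O(1/\rho)$. So for large $\rho$ the replacement changes neither critical points nor critical values. Taking $\lambda y_1+Q(\xi)$ as the first coordinate, we obtain functions equal to that coordinate outside a common compact set.

For $t=\tau=0$ and $\lambda=1$, the resulting loop is the stabilization of $y_1+F_b$ by $Q$. It is noncontractible in $\mathcal F=\mathcal F_{10+20m}$. For $t=\tau=0$ and $\lambda=\lambda_1$, the loop is contractible: scale $F_b$ to zero and use $|\nabla F_b|<\lambda_1$. Increasing $\tau$ deforms both loops within $\mathcal F$.

Let $\Phi_{b,t,\lambda}$ be our functions at $\tau=\tau_0$. To reach a contradiction, it remains to show that the loops $\Phi_{b,0,1}$ and $\Phi_{b,0,\lambda_1}$ are homotopic in $\mathcal F$.

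iv) *Pasting.* Choose $\delta>0$ so that no critical value lies within $\delta$ of $a$. Along the segment from $(0,1)$ to $(t,\lambda)$ in the parameter rectangle, integrate the compactly supported vector field
$$-\zeta\big((\Phi-a)/\delta\big)\,\dot\Phi\,\nabla\Phi/|\nabla\Phi|^2,$$
where the dot is the derivative along the segment. Compose $\Phi_{b,t,\lambda}$ with the resulting diffeomorphism. This preserves critical values and the homotopy classes of our two loops. For fixed $b$, all the functions now have the same set $\{\Phi\le a\}$ and agree near its boundary.

Define $\Phi'_{b,t,\lambda}$ to be $\Phi_{b,0,\lambda}$ on that set and $\Phi_{b,t,\lambda}$ on its complement. This is smooth in all variables. By ii), it has no critical points on the three sides $\lambda=1$, $t=1$ and $\lambda=\lambda_1$ of the rectangle. Following these sides joins $\Phi_{b,0,1}$ to $\Phi_{b,0,\lambda_1}$ in $\mathcal F$, which is the required contradiction. $\square$
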